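# Sparsity and Low Dimension Do Not Remove the Sequential Bottleneck of Mini-Batch Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of rounds needed by randomized methods that evaluate polynomially many gradients in parallel. Earlier polynomial bounds use functions of polynomially many variables. We show that polylogarithmically many suffice. Fix any $\delta>0$. First, minimizing a regularized average of $n$ smooth convex functions with condition number $\kappa\le n^2$ can take $n^{-\delta}\sqrt{\kappa/n}$ rounds, even if each function depends on $\mathrm{polylog}(n)$ known coordinates and each coordinate occurs in at most two functions. Accelerated gradient descent nearly matches this bound. Second, in dimension $\mathrm{polylog}(T)$, computing the $T$-th iterate of gradient descent on a smooth convex function can take $T^{1/3-\delta}$ rounds. For incremental steps of size $2/L$ in dimension $d$, with $\mathrm{polylog}(T)\le d\le T$, the bound is $T^{-\delta}\sqrt{dT}$, and we give a nearly matching method. All the lower bounds come from one recursive sequence of convex cones.

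## I. Introduction

We study how much parallel computation can help in solving
$$\min_x\; P(x):=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$
The $f_i$ are convex and $L$-smooth, $R$ is closed and convex, and $P$ is $\mu$-strongly convex. We write $\kappa=L/\mu$ and call $x$ an $\epsilon$-solution if
$$\mathbf E[P(x)-P(x_*)]\le\epsilon\,[P(x_0)-P(x_*)]. \tag{2}$$

### A. Mini-batches and rounds

The mS2GD method of Konečný, Liu, Richtárik and Takáč [1] evaluates a mini-batch of component gradients at once, and has linear speedup for small batches. Accelerated variants [2], [3] allow much larger batches. Eventually the running time is governed by the number of *rounds*, that is, batches that must be processed one after another.

Lower bounds on rounds go back to Nemirovski [4] and were developed in [5]–[7]. Related constructions bound the total work for finite sums [8]. All of them hide a chain of random directions in a space whose dimension is polynomial in the length of the chain. For example, Bubeck et al. [7] obtain $\tilde\Omega(\sqrt d)$ rounds in dimension $d$.

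### B. Sparse data

Section V of [1] treats sparse data, where $f_i$ depends on $\omega$ known coordinates. Such a function has little room to hide anything. Confined to $\omega$ coordinates, the constructions above give at most $\mathrm{poly}(\omega)$ rounds.

Sparsity does help sequential methods. Dong et al. [9] need only $\tilde O(n\omega\log(1/\epsilon))$ gradients, with no polynomial dependence on $\kappa$. It also helps in parallel when the $f_i$ are quadratic, since one round with $\omega+1$ gradients per component determines the problem. One might therefore hope that $\mathrm{poly}(\omega,\log(n\kappa/\epsilon))$ rounds always suffice.

### C. Low dimension and repeated proximal steps

Instead of changing the method, one can try to compute the serial iterates in parallel. This has been done for updates that rarely conflict [10], for contracting dynamics [11], and by multigrid in time [12].

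The lazy updates of [1] raise the same question. They evaluate $\tau$ consecutive proximal steps in closed form for two regularizers, and leave general regularizers aside. In dimension $d$, cutting-plane methods *minimize* a convex function with $\mathrm{poly}(d)\log(1/\epsilon)$ queries. One might hope that its $\tau$-th proximal iterate can be found in $\mathrm{poly}(d,\log(\tau/\epsilon))$ rounds.

## II. Contributions

We show that both hopes fail, by an exponential margin.

First, sparse finite sums need $n^{-\delta}\min\{\sqrt{\kappa/n},\sqrt{n\omega}\}$ rounds once $\omega$ exceeds a power of $\log n$ (Theorem 5). This is tight up to the factor $n^\delta$ and a logarithm when $\kappa\le n^2\omega$ and each coordinate occurs in at most two components.

Second, reproducing $T$ gradient steps needs polynomially many rounds in polylogarithmic dimension (Theorem 2). At polynomial accuracy, this holds for a single function, and hence for the inner loop of mS2GD (Corollary 3). For incremental steps of size $2/L$ we determine the exponent exactly (Theorem 4).

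To our knowledge, no polynomial lower bound was known in either setting. Masking a secret behind a public convex object is in the spirit of the wall function of [7]. Placing an instance among decoys is familiar from round elimination [13]. The new step is to use the decoys to recover the energy that masking consumes.

## III. The Construction

Let $\Pi_C$ be the projection onto a closed convex cone $C$, and let $C^\circ$ be its polar. The function $\frac12\mathrm{dist}^2(\cdot,C)$ is convex and $1$-smooth, and its value and gradient at $q$ are determined by $\Pi_Cq$. We build random cones $C_1,C_2,\dots$ and consider the gradient steps
$$y_t=y_{t-1}-h\,(y_{t-1}-\Pi_{C_t}y_{t-1}),\qquad h\in\{1,2\}. \tag{3}$$
These are projections for $h=1$ and reflections for $h=2$. By *energy* we mean squared Euclidean norm.

### A. Hidden transfers

Let $X$ be a set of coordinates, and let $e\notin X$ be one more coordinate, called the *axis*. Let $u,v$ be unit vectors with disjoint supports in $X$, and let $0<\lambda<1/3$. A point $q$ is *blind* if
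$$|\langle q,u\rangle|\le\tfrac12\sqrt\lambda\,\|q_X\|\quad\text{and}\quad|\langle q,v\rangle|\le\tfrac12\sqrt\lambda\,\|q_X\|. \tag{4}$$

**Lemma 1 (Transfer).** For $h=2$, let $w=1$ and $\epsilon_0=0$. For $h=1$, let $w\ge2.5/\lambda$ be an integer and $\epsilon_0=(5+\log w)/w$. Suppose that the current point has $X$-part $ru$ with $r>0$, and axis value $z\ge0$. There are $w$ pairs of cones $(C,K)$, constraining only the coordinates $X\cup\{e\}$, with these properties.

1. The $w$ steps (3) with the cones $C$ replace $ru$ by $\varrho rv$, increase $z$, and change nothing else. Here $\varrho^2\in[1-3\lambda,1)$ depends only on $h,\lambda,w$.
2. The total energy falls by at most $\epsilon_0r^2$.
3. For every blind $q$ we have $\Pi_Cq=\Pi_Kq$.
4. The cones $K$ and the new axis value do not depend on $u,v$. The new axis value is positively homogeneous in $(r,z)$.

We call this a *transfer* from the source $u$ to the target $v$, and we call the $K$ its *public cones*. A method that knows neither vector sees only the public cones, so a chain of transfers must be opened one link at a time.

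However, each link leaks a fraction of order $\lambda$ of the energy to the axis. For (4) to be likely, $\lambda$ must exceed $1/|X|$. A plain chain therefore fades after about $|X|$ links.

### B. Recycling the leak

We hide each piece of the chain among decoys, each with its own axis. Which axes receive the leak is then itself a secret, so the leak can be the source of a further transfer. The recovered energy becomes known to the method early. We therefore pass it through a delay of its own before merging it with the rest.

Fix integers $s\ge4$, $J\ge0$, $H\ge1$ and an odd $m\ge1$. Put
$$\ell=\frac1{4s^2},\qquad\lambda=\frac{\ell}{36sm},\qquad\lambda'=\frac1{12s},$$
$$k=8H/\lambda,\qquad A=192s,\qquad B=768H.$$
For $h=1$, take $w=\lceil w_0\log w_0\rceil$, where $w_0=360ms^3(2s)^J$.

A *register* is a block of $k$ coordinates. A *key* is a uniformly random vector in $\{\pm k^{-1/2}\}^k$, placed in a register. The *storage* of level $j<J$ consists of $AB+1$ pairs of registers and $sAB$ axes. The storage of level $J$ is one pair and one axis. All these coordinates are distinct.

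### C. The gadgets

A *gadget* of level $j$ is a list of transfers. It is assigned an axis and a pair of level-$j$ registers, called its entry and exit registers. It has its own entry key and exit key. Its own transfers use its axis and, unless stated otherwise, the parameter $\lambda$.

A gadget of level $0$ makes $m$ transfers back and forth between its two registers. They lead from the entry key, through $m-1$ further keys, to the exit key.

A gadget of level $j\ge1$ has $sAB$ *main children* $(i,\beta,\alpha)\in[s]\times[B]\times[A]$ and $s$ *side children*, all of level $j-1$. The main child $(i,\beta,\alpha)$ uses the register pair $(\beta,\alpha)$ and the axis $(i,\beta,\alpha)$ of level $j-1$. The side children use the remaining pair and their parent's axis.

The gadget also has a uniformly random *pattern* $\sigma:[s]\times[B]\to[A]$. The children $(i,\beta,\sigma(i,\beta))$ are *chosen*. All keys and patterns, of all gadgets, are independent.

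**Algorithm 1: A gadget of level $j\ge1$**

1. Let $u$ be the entry key.
2. For each stage $i=1,\dots,s$:
   - Transfer $u$ to the normalized sum of the entry keys of the $B$ chosen children of stage $i$.
   - Run all $AB$ main children of stage $i$, in a fixed order.
   - Let $u$ be the normalized sum of the exit keys of these chosen children.
3. With parameter $\lambda'$, transfer the content of the $sAB$ axes of level $j-1$ to the entry key of the first side child.
4. Run the side children in order, transferring the exit key of each to the entry key of the next.
5. Transfer the combined content of the children's exit registers to the gadget's exit key.

For each transfer, $X$ is the union of all registers or axes that can hold its source or target. Thus $X$ does not depend on the pattern.

The root is a gadget of level $J$, and $y_0$ is its entry key. The root is *active*, as are the chosen children and the side children of an active gadget. An active gadget contributes the cones $C$ of its transfers to the sequence. An inactive gadget contributes the public cones that it would have if it were active. By Lemma 2 in Appendix A, these public cones $K_t$ are deterministic.

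## IV. Analysis

### A. Assumptions

**Assumption 1.** A method works in rounds. In each round it submits queries, which may depend on its random bits and on answers from earlier rounds. A query names a function and a point, and returns the value and gradient there. For the chain (3), it returns $\Pi_{C_t}q$. The method knows the starting point and the distribution of the instance. Its other computations are free.

No span condition is imposed, and the queries may have any norm.

### B. Main result

**Theorem 1.** Let $Q\ge1$ and $H=\lceil\log(60Q)\rceil$. The construction has dimension $d_0$ and length $T_0$ satisfying
$$d_0=O\big((J+1)H^2s^4m\big),\qquad T_0\le wm\,(c_0Hs^2)^J, \tag{5}$$
where $c_0=3\cdot10^5$. Moreover, $\|y_0\|=1$ and $0.9\le\|y_{T_0}\|\le1$.

Suppose that a method makes at most $Q$ queries in fewer than $D:=ms^J$ rounds. Then the probability that its output $\hat y$ satisfies
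$$\hat y\ne0,\qquad\langle\hat y,y_{T_0}\rangle\ge\tfrac14\|\hat y\| \tag{6}$$
is at most $1/10$.

Each level *multiplies* the number of rounds by $s$, but only *adds* to the dimension.

### C. Special cases: $h=1$ and $h=2$

**Theorem 2.** For every $\delta,c>0$ there is $c'$ such that the following holds for large $T$ and all $d\ge\log^{c'}T$. For each $h\in\{1,2\}$, there are random convex $1$-smooth functions $\varphi_1,\dots,\varphi_T$ on $\mathbb R^d$ and a unit vector $y_0$, with iterates $y_t=y_{t-1}-h\nabla\varphi_t(y_{t-1})$ in the unit ball. Any method that makes at most $T^c$ queries, and finds $y_T$ within distance $1/2$ with probability at least $1/2$, needs at least
$$T^{-\delta}\min\{(dT)^{1/3},\sqrt T\}\quad\text{rounds if }h=1,$$
$$T^{-\delta}\min\{\sqrt{dT},\,T\}\quad\text{rounds if }h=2.$$

At higher accuracy, one function is enough.

**Corollary 3.** For every $\delta,c>0$ and large $T$, there is a random convex $1$-smooth function $f$ in dimension $\mathrm{polylog}(T)$, with a starting point, such that the following holds. Finding the $T$-th iterate of unit-stepsize gradient descent within distance $1/(20T)$, with probability at least $1/2$ and at most $T^c$ queries, takes at least $T^{1/3-\delta}$ rounds. Each gradient step has length at most $2$.

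If $f_1=\dots=f_n=f$ and $R=0$, the inner loop of mS2GD is gradient descent on $f$, for every batch size. Our $f$ is a Moreau envelope, so the corollary also applies to repeated proximal steps with a general, nonseparable regularizer.

### D. A matching method

**Theorem 4.** Let $\varphi_1,\dots,\varphi_T$ be convex and $1$-smooth on $\mathbb R^d$. Let $0<h\le2$, $\epsilon\in(0,1)$ and $\max_t\|h\nabla\varphi_t(y_0)\|\le2$. With probability at least $0.9$, one can find $y_T$ within distance $\epsilon$ using
$$O\big(\sqrt{dT}\,\log(2dT/\epsilon)\big)$$
rounds and $\mathrm{poly}(d,T,\log(1/\epsilon))$ queries.

The hard instances satisfy this normalization, and serial evaluation takes $T$ rounds. Hence the bound for $h=2$ is tight up to $T^\delta$ and a logarithm, throughout its range of dimensions. The method uses reweighted Gaussian queries, as in [7], [14].

## V. Sparse Data

**Theorem 5.** For every $\delta,c>0$ there is $c'$ such that the following holds for large $n$, for $\log^{c'}n\le\omega\le n$ and for $\kappa\ge n\log^{c'}n$. There is a distribution of problems (1), with $R=\frac\mu2\|\cdot\|^2$ and $L/\mu\le\kappa$, in which

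- each $f_i$ depends on a fixed, known set of at most $\omega$ coordinates, and
- each coordinate belongs to at most two of these sets.

A method that makes at most $n^c$ queries, and achieves (2) on all these problems with $x_0=0$ and $\epsilon=1/\kappa$, needs at least
$$n^{-\delta}\min\{\sqrt{\kappa/n},\ \sqrt{n\omega}\}$$
rounds.

In this class $F$ is $(2L/n)$-smooth, so the accelerated proximal gradient method [15] takes $O(\sqrt{\kappa/n}\log(1/\epsilon))$ rounds. Thus, for $\kappa\le n^2\omega$, no polynomial batch size improves on that method by a polynomial factor.

For $\kappa=n^2\omega$ the problem has at most $n\omega$ variables. We then recover the square-root dependence on dimension in [7], up to $n^\delta$, with components of polylogarithmic size.

The regime $\kappa\approx n$ emphasized in [1] is also affected. Apply the theorem with $n_0$ components and $\kappa=n_0^2$, and repeat each component $n_0$ times. The resulting problem has $n=\kappa=n_0^2$ and polylogarithmic supports, and needs $n^{1/4-\delta}$ rounds.

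Our components are general convex functions of their coordinates. We make no claim about the special form $\phi_i(a_i^Tx)$, whose univariate losses can be tabulated in parallel.

## VI. Conclusion

Convex functions of polylogarithmically many variables can force polynomially many rounds of queries. This determines the exponent of the round complexity for sparse sums with bounded overlap and $\kappa\le n^2\omega$, and for incremental steps of size $2/L$.

Two gaps remain. For stepsize $1/L$ in polylogarithmic dimension, our results place the exponent between $1/3$ and $1/2$. For sparse sums with arbitrary overlap and $\kappa=n$, it lies between $1/4$ and $1/2$. The lower bounds are asymptotic: the exponent $c'$ grows as $\delta$ decreases.

## Appendix A: Technical Results

We use Moreau's decomposition [16]: $p=\Pi_Cq$ if and only if $p\in C$, $q-p\in C^\circ$ and $\langle p,q-p\rangle=0$.

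We also use Hoeffding's inequality [17]. A sum of independent variables, lying in intervals of lengths $b_i$, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_ib_i^2)$.

Let $S_t=X\cup\{e\}$ be the coordinates of step $t$. Define $E_0=m$ and $E_j=2s+1+2sE_{j-1}$. Since $E_j+2\le2s(E_{j-1}+2)$, we have $E_j\le3m(2s)^j$.

**Lemma 2 (Energy).** Let an active gadget of level $j$ start with $r$ times its entry key in its entry register, and with axis value $z\ge0$. Suppose that its exit register and all storage of lower levels are zero. Then:

1. It ends with $r\sqrt{1-\ell_j}$ times its exit key in its exit register, where $\ell_j\le\ell$ depends only on $j$. Its entry register and the lower storage are zero, its axis value has increased, and nothing else has changed.
2. The total energy falls by at most $\epsilon_0E_jr^2$.
3. If $h=2$, the sum of $\|(y_t)_{S_t}\|^2$ over its steps is at most $E_j(r^2+z^2)$.

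Moreover, the amplitude and axis value at the start of any active transfer are determined by its position in the sequence.

*Proof.* An inactive gadget finds all its registers, its axis and the lower storage empty. The current point then lies in each of its public cones, and does not move.

We use induction on $j$. For $j=0$ the claims follow from Lemma 1 and $3\lambda m\le\ell$.

Let $j\ge1$. By Lemma 1 and the induction hypothesis, each transfer empties its source, and each active child starts in the required state. Chosen children start with axis value zero. By homogeneity, each deposits a fixed fraction of its input energy on its axis. Hence all amplitudes are independent of the keys and patterns, and the output amplitude is independent of $z$.

Normalize $r=1$. The chosen children of a stage receive total energy at most $1$, so Step 3 starts with energy at most $s\ell$. Energy fails to reach the exit register in four ways:

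- The $2s$ transfers with parameter $\lambda$ lose at most $6s\lambda\le\ell/4$.
- The main children destroy at most $s\epsilon_0E_{j-1}\le\ell/4$. Here we use $\epsilon_0\le3/w_0$. The rest of their loss lies on their axes and enters Step 3.
- Step 3 loses at most $3\lambda's\ell=\ell/4$.
- The side children lose at most $(s\ell)^2=\ell/4$.

Thus $\ell_j\le\ell$.

For claims 2 and 3, there are $2s+1$ own transfers, $s$ stages and $s$ side children. Each receives key energy at most $r^2$. Also, the coordinates touched by the gadget never hold more energy than $r^2+z^2$. Both claims now follow from the recursion for $E_j$. ∎

**Lemma 3 (Blindness).** Fix a point $q$, and let $u$ be the source or target of a transfer. The inequality for $u$ in (4), with the parameter of that transfer, fails with probability at most $2e^{-H}$. For the source in Step 3, the probability is over the gadget's pattern. In all other cases it is over the keys that make up $u$, for any fixed patterns.

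*Proof.* A vector made of keys has independent random signs and entries of size at most $k^{-1/2}$. Hoeffding's inequality gives the bound $2\exp(-k\lambda/8)=2e^{-H}$. This also covers the target in Step 3, since $\lambda'\ge\lambda$.

The source in Step 3 is
$$u=\sum_{i,\beta}a_i\,\mathbf e_{(i,\beta,\sigma(i,\beta))},\qquad B\sum_ia_i^2=1,$$
with deterministic $a_i$. The energy entering any stage is between $1-s(\ell+3\lambda)\ge1/2$ times the input energy and the input energy itself. Hence $a_i^2\le2/(sB)$.

We have $\|\mathbf Eu\|=A^{-1/2}=\sqrt{\lambda'}/4$. The term $(i,\beta)$ of $\langle q,u\rangle$ lies in an interval of length at most $2a_i\|q_{(i,\beta,\cdot)}\|$. Therefore a deviation from the mean by more than $\frac14\sqrt{\lambda'}\|q_X\|$ has probability at most $2\exp(-\lambda'sB/64)=2e^{-H}$. ∎

## Appendix B: Proofs

### A. Proof of Lemma 1

*One hidden step.* Put $\gamma=\sqrt{\lambda/2}$. Let $\bar p,\bar g$ be orthogonal vectors supported on $X\cup\{e\}$, with nonzero $X$-parts in $\mathrm{span}(u,v)$. Suppose that
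$$\bar p_e>0>\bar g_e,\qquad\bar p_e|\bar g_e|\ge\gamma^2\|\bar p_X\|\,\|\bar g_X\|. \tag{7}$$
Set $a=\gamma\|\bar p_X\|/\bar p_e$, and define
$$K=\{x:\|x_X\|\le ax_e\},\qquad C=\mathrm{cl}\big(\{x\in K:\langle\bar g,x\rangle\le0\}+\mathbb R_+\bar p\big).$$
Then $\bar p\in C$ and $\bar g\in C^\circ$, so $\Pi_C(\bar p+\bar g)=\bar p$.

Let $q$ be blind, and write $p=\Pi_Kq$ and $g=q-p$. By rotational symmetry, $p_X$ and $g_X$ are multiples of $q_X$. By (4), the projection of each onto $\mathrm{span}(u,v)$ has at most $\gamma$ times its norm. Also $\|p_X\|\le ap_e$ and $g_e\le-a\|g_X\|$. Hence
$$\langle g,\bar p\rangle\le\|g_X\|\,(\gamma\|\bar p_X\|-a\bar p_e)=0,$$
$$\langle p,\bar g\rangle\le p_e\,(\gamma a\|\bar g_X\|-|\bar g_e|)\le0.$$
Thus $p\in C$ and $g\in C^\circ$, which gives $\Pi_Cq=p$.

It remains to find steps $y\to y'$ that satisfy (7). We restrict all vectors to $X\cup\{e\}$.

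*The case $h=2$.* Move from $y=(ru,z)$ to
$$y'=\big(\sqrt{1-\lambda}\,rv,\ \sqrt{z^2+\lambda r^2}\big).$$
The norms are equal, so $\bar p=(y+y')/2$ and $\bar g=(y-y')/2$ are orthogonal. We have $\bar p_e|\bar g_e|=\lambda r^2/4$ and $\|\bar p_X\|\|\bar g_X\|\le r^2/2$, which gives (7).

*The case $h=1$.* Let $\vartheta=\pi/(2w)$ and $r_i=r(\cos\vartheta-\lambda/w)^i$. For $0\le i\le w$, the $i$-th point has $X$-part $r_i(u\cos i\vartheta+v\sin i\vartheta)$. Its axis value is defined by $z_0=z$ and
$$z_{i+1}(z_{i+1}-z_i)=\eta_i:=r_ir_{i+1}\lambda/w,\qquad z_{i+1}>0.$$
For consecutive points $y,y'$, take $\bar p=y'$ and $\bar g=y-y'$. Then
$$\langle\bar p,\bar g\rangle=r_{i+1}(r_i\cos\vartheta-r_{i+1})-\eta_i=0.$$
Moreover, $\|\bar g_X\|^2=r_i^2(\sin^2\vartheta+\lambda^2/w^2)\le4r_i^2/w^2$, so (7) holds. By Bernoulli's inequality,
$$r_w^2/r^2\ge1-\pi^2/(4w)-2\lambda\ge1-3\lambda.$$

The $\eta_i$ decrease, and $z_{i+1}^2\ge z_i^2+\eta_i$. Hence $z_{i+1}^2\ge(i+1)\eta_i$ and $(z_{i+1}-z_i)^2\le\eta_i/(i+1)$. The energy destroyed is
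$$\sum\|\bar g\|^2\le\frac{4r^2}w+\frac{r^2(1+\log w)}w=\epsilon_0r^2.$$

In both cases, $a$ and the axis values are computed from scalars alone, and the axis values scale with $(r,z)$. This gives property 4. ∎

### B. Proof of Theorem 1

The dimension is $2k+1+J(2k(AB+1)+sAB)$. The number $N_j$ of transfers in a gadget satisfies $N_0=m$ and
$$N_j=2s+1+s(AB+1)N_{j-1}\le c_0Hs^2N_{j-1}.$$
This proves (5). By Lemma 2,
$$y_{T_0}=\sqrt{1-\ell_J}\,u_*+z\,\mathbf e,\qquad0\le z\le\frac1{2s}, \tag{8}$$
where $u_*$ is the root's exit key and $\mathbf e$ is the unit vector of its axis.

*Release times.* Give the root start time $0$. For a level-$j$ gadget with start time $\tau$, whether active or not:

- Release its entry key and its pattern at time $\tau$, and its exit key at time $\tau+ms^j$.
- If $j=0$, release its $i$-th intermediate key at time $\tau+i$.
- If $j\ge1$, give its main children of stage $i$, and its $i$-th side child, start time $\tau+(i-1)ms^{j-1}$.

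A source or target made of keys has the common release time of those keys. The source in Step 3 has the release time of the pattern. In Algorithm 1, the source and target of each transfer are released together. At level $0$, the target is released one unit after the source.

Let $\mathcal G_i$ be generated by everything released up to time $i$. Let $\tau(t)$ be the release time of the source for step $t$. A gadget's pattern and those of its ancestors are released by its start time. Hence $C_t$ is determined by $\mathcal G_{\tau(t)+1}$.

*A masked run.* Fix the method's random bits. Run it with modified answers, stopping it if it exceeds either budget. In round $i$, answer a query $(t,q)$ by $\Pi_{K_t}q$ if $\tau(t)\ge i$, and by $\Pi_{C_t}q$ otherwise.

By induction, the queries of round $i$ are determined by $\mathcal G_{i-1}$, and their answers by $\mathcal G_i$. If $\tau(t)\ge i$, the keys or pattern used in Lemma 3 are independent of $\mathcal G_{i-1}$. Conditionally on $\mathcal G_{i-1}$, such a query therefore fails to be blind with probability at most $4e^{-H}$.

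The output is determined by $\mathcal G_{D-1}$, whereas $u_*$ is released at time $D$. So, except with probability $(4Q+2)e^{-H}\le1/10$, all masked queries are blind and
$$|\langle\hat y,u_*\rangle|\le\tfrac12\sqrt\lambda\,\|\hat y\|.$$
On this event, Lemma 1 shows that the masked run equals the true run. By (8),
$$\langle\hat y,y_{T_0}\rangle\le\Big(\frac{\sqrt\lambda}2+\frac1{2s}\Big)\|\hat y\|.$$
The factor is less than $1/4$, so (6) fails. ∎

### C. Proof of Theorem 2

Assume $\delta\le1$. Take $Q=T^c$ and $s=\lceil(2c_0H)^{1/\delta}\rceil$. By (5), there is $\Lambda=\mathrm{polylog}(T)$ such that, for $m\le T$ and $J\le\log T$,
$$d_0\le\Lambda m,\qquad T_0\le\begin{cases}\Lambda m^2s^{(3+\delta)J},&h=1,\\ ms^{(2+\delta)J},&h=2.\end{cases} \tag{9}$$
Choose $c'$ so that $d\ge\Lambda$.

Let $m$ be the largest odd integer not exceeding $\min\{d,\sqrt T\}/\Lambda$ if $h=1$, or $\min\{d,T\}/\Lambda$ if $h=2$. Let $J$ be maximal such that the bound on $T_0$ in (9) is at most $T$. Maximality gives
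$$D\ge\frac{T^{-\delta/9}}s\Big(\frac{mT}\Lambda\Big)^{1/3}\quad(h=1),\qquad D\ge\frac{T^{-\delta/4}}s\sqrt{mT}\quad(h=2).$$
For large $T$ these exceed the stated bounds.

Pad the instance with unused coordinates and with cones $C_t=\mathbb R^d$. Since $\|y_T\|\ge0.9$, every point within distance $1/2$ of $y_T$ satisfies (6). Theorem 1 completes the proof. ∎

### D. Proof of Corollary 3

Take the instance of Theorem 2 with $h=1$, length $N=\lfloor T/2\rfloor$, query exponent $c+2$, and $\delta/2$ in place of $\delta$. We add a scalar clock $\theta$.

Let $\theta_0=0$ and $\theta_j=\theta_{j-1}+1-j/(4N)$ for $1\le j\le4N$. For $0\le j\le4N$, choose affine functions $l_j$ of slope $-(1-j/(4N))$, with $l_j$ and $l_{j+1}$ crossing at $(\theta_j+\theta_{j+1})/2$. Put $\psi=\max_jl_j$ and $\rho=1/(20N)$. For $\|y\|\le\rho$, define
$$R(\theta,y)=\max\Big\{\psi(\theta),\ \max_{t\le N}\big[l_{2t-1}(\theta)+\mathrm{dist}(y,C_t)\big]\Big\},$$
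and let $R=+\infty$ otherwise. Let $f$ be the Moreau envelope of $R$. It is convex and $1$-smooth, and its gradient step is $\mathrm{prox}_R$.

Outside $(\theta_{2t-2},\theta_{2t})$ we have $\psi-l_{2t-1}\ge1/(16N)>\rho$. Thus $C_t$ affects $R$ only when the clock is in that interval.

*The iterates.* Consider $(\theta_{j-1},y)$ with $\|y\|\le\rho$. If $j=2t-1<2N$, the proximal step for $l_j+\mathrm{dist}(\cdot,C_t)$ leads to $(\theta_j,\Pi_{C_t}y)$. For other $j\le T$, the proximal step for $l_j$ leads to $(\theta_j,y)$.

In each case the function used is a minorant of $R$ that agrees with $R$ at the new point. The step is therefore also the proximal step for $R$. Starting from $(0,\rho y_0)$, the $T$-th iterate has second component $\rho y_N$. An error of $1/(20T)\le\rho/2$ determines $y_N$ within $1/2$.

*The oracle.* Let $(\theta',y')=\mathrm{prox}_R(\theta,q)$. At most one cone $C_t$ affects $R$ near this point. Optimality gives
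$$q-(1+\nu)y'\in\zeta\,\partial\,\mathrm{dist}(\cdot,C_t)(y')$$
for some $\nu\ge0$ and $\zeta\in[0,1]$. By homogeneity, $(1+\nu)y'$ is the proximal point of $\zeta\,\mathrm{dist}(\cdot,C_t)$ at $q$.

Hence $y'$ is a nonnegative combination of $p_t=\Pi_{C_t}q$ and $g_t=q-p_t$. On such combinations the distance is known, because $\mathrm{dist}(ap_t+bg_t,C_t)=b\|g_t\|$. After querying all $N$ cones at $q$, we can therefore find $(\theta',y')$, and the value of $f$, by minimizing a known function over a known set.

One query to $f$ thus costs $N$ cone queries in the same round, and Theorem 2 applies. ∎

### E. Proof of Theorem 4

Translate so that $y_0=0$. The maps $\Phi_t=I-h\nabla\varphi_t$ are nonexpansive. For a standard Gaussian vector $\xi$, put $\Phi_t^\sigma(x)=\mathbf E\Phi_t(x+\sigma\xi)$. By Jensen's inequality,
$$\|\Phi_t^\sigma(x)-\Phi_t^{\sigma'}(x')\|^2\le\|x-x'\|^2+d(\sigma-\sigma')^2. \tag{10}$$
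For $\theta\in[0,1]$, define $y_t(\theta,\sigma)=\theta a_t(\theta,\sigma)$, where $a_t=\Phi_t^\sigma(y_{t-1})$. Let $U(\theta)=\min\{T,1/(1-\theta)\}$. Iterating (10), and using $\|\Phi_t(0)\|\le2$, gives
$$\|a_t(\theta,\sigma)-a_t(\theta,\sigma')\|\le\sqrt{dU}\,|\sigma-\sigma'|,\qquad\|a_t(\theta,0)\|\le2U. \tag{11}$$

*The path.* First fix $\sigma=2\sqrt T$ and raise $\theta$ from $0$ to $1$. By (11), $\|a_t\|\le2\sqrt{dU}\sigma$. For $\theta'<\theta$, nonexpansiveness then gives
$$\|y_t(\theta,\sigma)-y_t(\theta',\sigma)\|\le2\sqrt d\,U(\theta)^{3/2}\sigma\,(\theta-\theta').$$
Since $\int_0^1U^{3/2}\,d\theta\le3\sqrt T$, this leg splits into $O(\sqrt{dT})$ moves, each changing every $y_t$ by at most $\sigma/2$.

Next, repeatedly multiply $\sigma$ by $1-1/(2\sqrt{dT})$, until $\sigma\le\epsilon/(2\sqrt{dT})$. By (11), these moves obey the same bound, and the final trajectory is within $\epsilon/2$ of the true one.

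*One move in one round.* Suppose that we have estimates $x_t$ within $\sigma/2$ of the current trajectory. Initially $x_t=0$ is exact. Let $(\theta',\sigma')$ be the next parameters. Query each $\Phi_t$ at $x_{t-1}$ and at $M$ independent points $x_{t-1}+\sigma\xi_j$. Set $x'_0=0$, and compute successively
$$x'_t=\theta'\Big[\Phi_t(x_{t-1})+\frac1M\sum_jW_j\big(\Phi_t(x_{t-1}+\sigma\xi_j)-\Phi_t(x_{t-1})\big)\Big].$$
Here $W_j$ is the density ratio of $\mathcal N(x'_{t-1},\sigma'^2I)$ to $\mathcal N(x_{t-1},\sigma^2I)$ at the sampled point.

The point $x'_{t-1}$ is independent of the samples for step $t$. The bracket is therefore conditionally unbiased for $\Phi_t^{\sigma'}(x'_{t-1})$.

Let $v=(\sigma'/\sigma)^2$, so that $v\ge1/4$ and $0\le1-v\le d^{-1/2}$. As long as $\|x'_{t-1}-x_{t-1}\|\le2\sigma$, a Gaussian integral gives
$$\mathbf EW_j^4\le\big(v^3(4-3v)\big)^{-d/2}e^{24}=O(1).$$
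By Cauchy–Schwarz, the bracket has variance $O(d\sigma^2/M)$.

For polynomial $M$, Chebyshev's inequality and a union bound show that, with probability at least $0.9$, every sampling error in every move is at most $\sigma/(4T)$. By induction on $t$, each $x'_t$ is then within $\sigma/4\le\sigma'/2$ of its target, and within $2\sigma$ of $x_t$. This maintains both hypotheses, and the final error is at most $\epsilon$. ∎

### F. Proof of Theorem 5

We turn the chain into a minimization problem, in the spirit of the Brezis–Ekeland principle [18].

Take $h=2$ and $Q=2n^c$, and put $E=3m(2s)^J$. Append $E$ idle steps, for which $C_t$ is the whole space and $S_t$ consists of the root's exit register and axis. Suppose for now that $T_0+E\le n$. Denote the true iterates by $\bar y_t$.

*The problem.* The variable is $x=(\xi_t)_t$, with $\xi_t\in\mathbb R^{S_t}$. Starting from $y_0$, obtain $y_t$ from $y_{t-1}$ by overwriting the coordinates $S_t$ with $\xi_t$. Define
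$$p_t=\tfrac12(y_{t-1}+y_t),\qquad g_t=\tfrac12(y_{t-1}-y_t),$$
$$\Delta_t^2=\mathrm{dist}^2(p_t,C_t)+\mathrm{dist}^2(g_t,C_t^\circ),$$
$$f_t(x)=32nE\,\Delta_t^2,\qquad R(x)=\frac{\|x\|^2}{4E}.$$
Set the remaining components to zero.

The function $f_t$ depends only on $\xi_t$ and on the variables it overwrites. It therefore has at most $2d_0$ arguments, and each variable occurs in at most two components. Its value and gradient require two projections onto $C_t$, which can be made in the same round.

Since $\Delta_t^2$ is convex and $1$-smooth, we may take $L=32nE$ and $\mu=1/(2E)$. Thus $L/\mu=64nE^2$. At $x=0$, only $\Delta_1^2=1/4$ is nonzero, so $P(0)=8E$.

*Near-minimizers reveal the last iterate.* The point $\bar x$ given by $\bar\xi_t=(\bar y_t)_{S_t}$ has $F(\bar x)=0$. By Lemma 2, $\|\bar x\|^2\le2E$. Hence $0\le P(x_*)\le1/2$.

Let $\bar p_t\in C_t$ and $\bar g_t\in C_t^\circ$ be the vectors associated with $\bar x$, restricted to $S_t$. Then $\|\bar p_t\|^2+\|\bar g_t\|^2=\|\bar\xi_t\|^2$. For every $x$,
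$$\langle y_t,\bar y_t\rangle-\langle y_{t-1},\bar y_{t-1}\rangle=-2\langle p_t,\bar g_t\rangle-2\langle g_t,\bar p_t\rangle\ge-2\Delta_t\|\bar\xi_t\|.$$
If $P(x)\le1$, then $\sum_t\Delta_t^2\le1/(32E)$. Summing and applying Cauchy–Schwarz gives $\langle y_t,\bar y_t\rangle\ge1/2$ for all $t$.

Also $\|x\|^2\le4E$, so the shortest of the $E$ idle blocks $\xi_t$ has norm at most $2$. By (8), $\bar y_{T_0}$ is supported on that block's coordinates. The block therefore satisfies (6).

By Markov's inequality, a method achieving (2) with $\epsilon\le1/(32E)$ reaches $P(x)\le1$ with probability at least $1/2$. By Theorem 1, it needs at least $D$ rounds.

*Parameters.* Take $s$ and $\Lambda$ as in (9), with $n$ in place of $T$, and put $\Gamma=\frac18\sqrt{\kappa/n}$. Let $m$ be the largest odd integer not exceeding $\min\{\omega,\Gamma\}/(4\Lambda)$. For large $c'$ it is positive. Let $J$ be maximal subject to
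$$4ms^{(2+\delta)J}\le n,\qquad3ms^{(1+\delta)J}\le\Gamma.$$
Then $2d_0\le\omega$, $T_0+E\le n$ and $E\le\Gamma$. In particular, $L/\mu\le\kappa$ and $1/\kappa\le1/(32E)$.

One of the two constraints fails for $J+1$. Since $s^J\le\sqrt n$, this gives
$$D\ge\min\Big\{\frac{n^{-\delta/4}\sqrt{mn}}{2s},\ \frac{n^{-\delta/2}\Gamma}{3s^2}\Big\}.$$
Finally, $n\min\{\omega,\Gamma\}\ge\min\{n\omega,\Gamma^2\}$ because $\omega\le n$. As $s$ and $\Lambda$ are polylogarithmic, the stated bound follows for large $n$. ∎
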